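# A Short Proof of the S-DOGS Error Bound via Empty Circumspheres

Claude

*Autonomous unpublished manuscript*

*Abstract*— **S-DOGS is a Delaunay-based method for minimizing an expensive function under unknown Lipschitz safety constraints. Its main theorem bounds the optimality gap by a multiple of the distance from the surrogate minimizer to the data. We give a short, self-contained proof with the same constant. We assume that the objective and interpolant are Lipschitz and twice differentiable, that the reachable optimum lies in the current search set, that the exploration weight is large enough, and that the slope of the exterior uncertainty function is at most twice the circumradius bound. The original proof invokes Lipschitz continuity of the uncertainty function. We replace this step by one triangle inequality for one empty sphere. This also repairs the argument, since the uncertainty function is in general discontinuous. When the constants are uniform in the iteration, the same estimates give convergence to the best value in the certified region, even though the exploration weight diverges.**

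## I. Introduction

When a controller is tuned on hardware, one bad choice of parameters can damage the equipment. An optimizer must then establish from earlier measurements that a trial is safe before running it, and it should still find the best parameters within its reach.

This task has been studied with several models. [6] introduced SAFEOPT, which combines a Gaussian process with Lipschitz safety certificates, and [1] extended it to several constraints. [4] treated noisy evaluations with Lipschitz bounds, in the tradition of [5]. [3] introduced Δ-DOGS, which subtracts from an interpolant a piecewise quadratic uncertainty function built on a Delaunay triangulation. The analysis there shows that this function is continuous, Lipschitz, and equal to the maximum of its quadratic pieces (see the summary in [2, Sec. 2]).

Zhao, Alimo, Beyhaghi and Bewley [8] proposed the safe variant S-DOGS, which uses a second uncertainty formula on simplices with an unevaluated vertex. Their main result, [8, Theorem 1], rests on five lemmas deferred to a supplement. One of them is invoked for the Lipschitz continuity of the combined uncertainty function.

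In this paper, the theorem is proved without any regularity theory for that function. The proof looks at one simplex containing the surrogate minimizer and one containing the optimum, and never asks how simplices fit together. The simplification is Lemma 1. Its closest precedent is a step in [2, proof of Lemma 5], where a quadratic piece is evaluated outside its own simplex using the maximum representation. The other ingredients are known and are proved here in full. The convexity argument in Lemma 2 comes from the Δ-DOGS analysis ([3], [2, Lemma 4]) and is a form of the interpolation bound of [7]. The Lipschitz cones are those of [5] and [6], and the final chain of inequalities is that of [8].

Section II reviews S-DOGS. Section III proves two bounds on the uncertainty function. Section IV proves the theorem, compares its hypotheses with those of [8], and derives convergence. Section V gives two examples, and Section VI concludes.

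## II. Review of S-DOGS with mesh refinement

Let $B\subset\mathbb R^n$ be a box with vertex set $V$ and diameter $D$. The objective $f$ is twice differentiable and $L_f$-Lipschitz on $B$. The safety functions $\psi_1,\dots,\psi_m$ are $\bar L$-Lipschitz on $B$, with $\bar L>0$. A point $x$ is *safe* if $\psi(x)\ge0$ componentwise, and a safe point $x_0$ is given. The Cartesian grid $M_\ell$ divides each side of $B$ into $2^\ell$ equal parts.

*Definition 1:* Let $S_k$ be the set of points evaluated by iteration $k$, with $S_0=\{x_0\}$. The **certified region** is

$$\Gamma_k=\{x\in B \mid \exists z\in S_k:\ \psi_i(z)\ge\bar L\|x-z\|\ \text{ for all } i\}.\tag{1}$$

The **known safe region** is $\Psi_k^\ell=S_k\cup(\Gamma_k\cap M_\ell)$. For a finest level $\ell_{\max}$, the **maximum reachable safe set** is the increasing union $\bar\Psi=\bigcup_k\Psi_k^{\ell_{\max}}$. We write $x^*$ for a minimizer of $f$ on $\bar\Psi$.

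*Definition 2:* Take a Delaunay triangulation of $S_k\cup V$. By definition, no point of this set lies strictly inside the circumsphere of a simplex. A simplex is **interior** if all its vertices belong to $S_k$, and **exterior** otherwise. For each $x\in B$, choose any simplex $T(x)$ containing $x$, and let $o$ and $r$ be its circumcenter and circumradius. Given $0<b<1$ and $c>0$, put

$$\varphi(t)=(t+c)^b-c^b,\qquad d(x)=\min_{z\in S_k}\|x-z\|.$$

The **uncertainty function** is

$$e_k(x)=\begin{cases}r^2-\|x-o\|^2,&T(x)\text{ interior},\\ \varphi(d(x)),&T(x)\text{ exterior}.\end{cases}\tag{2}$$

*Definition 3:* Let $p_k$ be twice differentiable and $L_p$-Lipschitz on $B$, with $p_k=f$ on $S_k$. For a weight $K>0$, the **search function** is

$$s_k(x)=p_k(x)-Ke_k(x).\tag{3}$$

The **search set** $X_k$ is either $\Gamma_k$, as in [8, eq. (14)], or $\Psi_k^\ell$, as in line 10 of [8, Algorithm 1]. We treat both choices together.

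The iterations are of three kinds.

- *Exploration:* An unevaluated point of $\Psi_k^\ell$ is evaluated. The selection rule plays no role below.
- *Exploitation:* A minimizer $x_k$ of $s_k$ on $X_k$ is rounded to a nearest point of $\Psi_k^\ell$, which is evaluated if it is new.
- *Refinement:* If the rounded point is already in $S_k$, then $\ell$ increases by one and $K$ doubles.

We take the rounding within $\Psi_k^\ell$, because [8, Definition 5] counts every evaluated point as known to be safe. Since $x_0$ certifies itself and the sets $\Gamma_k$ increase, we always have $S_k\subset\Psi_k^\ell\subset X_k\subset\Gamma_k$.

## III. Two Bounds on the Uncertainty Function

The theorem needs $e_k$ to be small at $x_k$ and large at $x^*$. Each requirement concerns a single simplex.

### A. Upper Bound

Call $R\ge0$ a **radius bound** if

$$r\le R\ \text{ for every interior simplex},\qquad bc^{b-1}\le2R\ \text{ if an exterior simplex exists}.\tag{4}$$

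*Lemma 1:* If $R$ is a radius bound, then $e_k(x)\le2R\,d(x)$ for all $x\in B$.

*Proof:* Let $z\in S_k$ be nearest to $x$. If $T(x)$ is interior, then $\|x-o\|\le r\le\|z-o\|$, because the circumsphere is empty. Hence

$$e_k(x)=(r+\|x-o\|)(r-\|x-o\|)\le2r\,(\|z-o\|-\|x-o\|)\le2R\,\|z-x\|.$$

If $T(x)$ is exterior, concavity gives $\varphi(t)\le\varphi'(0)t=bc^{b-1}t\le2Rt$ for $t=d(x)$. ■

### B. Lower Bound

*Lemma 2:* Let $g$ be twice differentiable and $L$-Lipschitz on $B$, with $g\le0$ on $S_k$. Let $y\in B$ and $\kappa>0$. Then $g(y)\le\kappa e_k(y)$ in each of the following cases:

- $T(y)$ is interior and $\nabla^2g+2\kappa I\succeq0$ on $T(y)$;
- $T(y)$ is exterior and $L\,d(y)\le\kappa\,\varphi(d(y))$.

*Proof:* In the first case, $g(x)-\kappa(r^2-\|x-o\|^2)$ is convex on $T(y)$ and nonpositive at its vertices, so it is nonpositive at $y$. In the second case, comparison with a nearest point of $S_k$ gives $g(y)\le L\,d(y)\le\kappa e_k(y)$. ■

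## IV. Convergence Analysis

### A. The Error Bound

*Theorem 1:* In the setting of Section II, let $x_k$ minimize $s_k$ on $X_k$. Let $\hat x\in S_k$ be nearest to $x_k$, and put $\delta_k=\|\hat x-x_k\|$. Assume that

- **(A1)** $R$ is a radius bound;
- **(A2)** $x^*\in X_k$;
- **(A3)** if $T(x^*)$ is interior, then $\nabla^2(f-p_k)\preceq2KI$ on $T(x^*)$; if it is exterior, then $(L_f+L_p)\,d(x^*)\le K\varphi(d(x^*))$.

Then

$$0\le f(\hat x)-f(x^*)\le\varepsilon_k:=(L_p+2KR)\,\delta_k,\qquad\psi(x_k)\ge0,\qquad\psi(\hat x)\ge0.\tag{5}$$

The conclusion also holds if (A2) and (A3) are replaced by the inequality $s_k(x_k)\le f(x^*)$.

*Proof:* By interpolation and Lemma 1,

$$f(\hat x)=p_k(\hat x)\le p_k(x_k)+L_p\delta_k=s_k(x_k)+Ke_k(x_k)+L_p\delta_k\le s_k(x_k)+\varepsilon_k.\tag{6}$$

By (A2), $s_k(x_k)\le s_k(x^*)$. By (A3) and Lemma 2 with $g=p_k-f$ and $\kappa=K$, we have $s_k(x^*)\le f(x^*)$. This proves the upper bound, and it is the only use of (A2) and (A3). The lower bound holds because $\hat x\in S_k\subset\bar\Psi$.

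Finally, $x_k$ and $\hat x$ lie in $\Gamma_k$. Every $x\in\Gamma_k$ is safe, since $\psi_i(x)\ge\psi_i(z)-\bar L\|x-z\|\ge0$ for the point $z$ in (1). ■

The proof of the main theorem is now complete, and it uses nothing from the rest of the paper.

### B. The Hypotheses

Theorem 1 of [8] asserts (5) with $R=R_{\max}$. It states its hypotheses by reference to the lemmas of the supplement, which we have not been able to consult. Thus (A1)–(A3) are our formulation. The printed proof, however, shows that exactly two facts are drawn from those lemmas:

1. $e_k$ is Lipschitz with constant $2R_{\max}$;
2. $s_k(x_k)\le f(x^*)$.

Fact 1 implies (A1) with $R=R_{\max}$, even if it is asserted only inside each simplex. In an interior simplex, $\|\nabla e_k\|$ tends to $2r$ at a vertex. In an exterior simplex, it tends to $bc^{b-1}$ at an evaluated vertex. If exterior simplices exist, one of them has an evaluated vertex, because the edge graph of the triangulation is connected. Fact 2 is the alternative hypothesis of our theorem. Hence any hypotheses that supply these two facts are covered, with the same constant.

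Our proof also derives Fact 2 from (A2) and (A3), which are easy to interpret. For $X_k=\Gamma_k$, (A2) holds from some iteration on, by the definition of $\bar\Psi$. For (A3), suppose that $\|\nabla^2f\|$ and $\|\nabla^2p_k\|$ are at most $H$ on $B$. Concavity gives $\varphi(t)\ge t\varphi(D)/D$ on $[0,D]$. So (A3) holds, wherever $x^*$ lies, as soon as $K\ge K_*$, where $K_*>0$ is any number with

$$K_*\ge\max\left\{H,\ \frac{(L_f+L_p)D}{\varphi(D)}\right\}.\tag{7}$$

*Remark:* In [8, eq. (7)], the Lipschitz inequality for the continuous functions $\psi_i$ is written only for pairs of safe points. This is enough. Let $z$ certify $x$, so that $z$ is safe, and let $y$ be the safe point of the segment $[z,x]$ closest to $x$. If $y\ne x$, then $\psi_i(y)\ge\psi_i(z)-\bar L\|y-z\|>0$ for all $i$. Continuity then gives a closer safe point, a contradiction.

### C. Convergence under Mesh Refinement

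The proof in [8] closes with a compactness argument for $\delta_k\to0$. This alone does not make $\varepsilon_k$ small, because $K$ doubles at each refinement. A second use of Lemma 2 removes $K$ from the bound. Write $f_k=\min_{S_k}f$ for the best value found.

*Corollary 1:* Suppose that the same constants $L_p$, $H$, $R$ and $K_*$ are valid at every iteration, with (4) and (7) in force. At each exploitation or refinement step with $K\ge K_*$,

$$0\le f_k-\min_{X_k}f\le(L_p+2K_*R)\,\delta_k.\tag{8}$$

Moreover:

- (a) If $X_k=\Psi_k^\ell$ and the run ends at a refinement step on level $\ell_{\max}$ with $K\ge K_*$, then $f_k=f(x^*)$.
- (b) If the run continues indefinitely with no cap on $\ell$, then $f_k$ converges to the infimum of $f$ on $\bigcup_k\Gamma_k$.

*Proof:* Let $y$ minimize $f$ on $X_k$, and put $\gamma=f_k-f(y)\ge0$. Lemma 2 with $\kappa=K_*$, applied to $p_k-f$ and to $f_k-f$, gives

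$$p_k(y)-f(y)\le K_*e_k(y),\qquad\gamma\le K_*e_k(y).$$

Together with (6) and $s_k(x_k)\le s_k(y)$, these yield

$$\gamma\le\varepsilon_k+s_k(y)-f(y)\le\varepsilon_k-(K-K_*)e_k(y)\le\varepsilon_k-(K/K_*-1)\gamma.$$

Thus $\gamma\le(K_*/K)\varepsilon_k$, which implies (8). In case (a), the last step has $\delta_k=0$ and $X_k=\bar\Psi$, so $f_k=f(x^*)$.

For (b), put $h=2^{-\ell}D$. We claim that every $x\in\Gamma_k$ is within $h$ of $\Psi_k^\ell$. Let $z$ certify $x$. If $\|x-z\|\le h$, use $z$. Otherwise move $x$ a distance $h/2$ toward $z$ and round to $M_\ell$, which moves it by at most $h/2$. The resulting point is no farther from $z$ than $x$ is, so it is certified. This proves the claim.

At a refinement step we therefore have $\delta_k\le h$ and $\min_{X_k}f\le\min_{\Gamma_k}f+L_fh$. Once $K\ge K_*$, (8) gives

$$0\le f_k-\min_{\Gamma_k}f\le(L_f+L_p+2K_*R)\,2^{-\ell}D.$$

Every other step evaluates a new point of the finite grid $M_\ell$. Hence there are infinitely many refinements, and both $\ell$ and $K$ tend to infinity. The nonincreasing sequences $f_k$ and $\min_{\Gamma_k}f$ therefore have the same limit, which is the stated infimum. ■

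## V. Examples

### A. The uncertainty function is discontinuous

Let $n\ge2$, and suppose that both kinds of simplex occur. Some interior simplex then shares a facet with an exterior one, and hence an edge $[z,z']$ with evaluated endpoints. Consider the point of this edge at a small distance $t$ from $z$. The limits of $e_k$ there, taken from the two simplices, are

$$t\,(\|z-z'\|-t)\qquad\text{and}\qquad\varphi(t).$$

They cannot agree for all small $t$, since $\varphi'''>0$. So $e_k$ is discontinuous for every choice of $b$ and $c$, and Fact 1 cannot hold on all of $B$. A Lipschitz bound inside each simplex does not directly replace it, because $\hat x$ need not belong to $T(x_k)$. Lemma 1 supplies exactly the inequality for $e_k$ used in [8, eq. (16)].

### B. The slope condition cannot be dropped

Take $B=[-1,1]$, $S_0=\{0\}$, $f(x)=x$ and $p_0=0$. Let $\psi(x)=t-|x|$ and $\bar L=1$, where $t\in(0,1)$ is a point of the current grid. Both simplices are exterior, $\Gamma_0=[-t,t]$, and $x^*=-t$.

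With $L_f=1$, $L_p=0$ and $K=t/\varphi(t)$, conditions (A2) and (A3) hold. The search function is minimized at $\pm t$, so $\delta_0=t$ and $f(\hat x)-f(x^*)=t$. The upper bound in (5) then reads $\varphi(t)\le2Rt$. If $bc^{b-1}>2R$, this fails for small $t$.

## VI. Conclusions and Future Work

Under (A1)–(A3), the S-DOGS error bound follows from two pointwise estimates, and no continuity of the uncertainty function is needed. With uniform constants, the same estimates give convergence while $K$ doubles. As in [8], optimality is relative to the region that the run certifies. Conditions on the exploration rule under which this region fills the safe component containing $x_0$ are a subject for further work.
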